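# Nonconvergence of an AMP Variant at Saturated LASSO Solutions, and a Poisson Law for Saturation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Kang, Silverstein and Baron introduced eAMP, a variant of approximate message passing (AMP) for the LASSO. They stated that it is locally stable with probability one for continuously distributed $n\times N$ regression matrices, and they left global convergence open. We show that both properties fail at *saturated* solutions, those with $n$ nonzero coordinates. Let $N>n$, fix any initialization, and choose the algorithm's parameter from the largest singular value within its admissible range. Then the iterates have no limit for almost every instance whose solution is saturated. Under Gaussian noise, an exact identity shows that saturation has positive probability for almost every matrix and every regularization parameter $\gamma>0$. Suppose further that the matrix is i.i.d. Gaussian, the signal is i.i.d. with finite nonzero second moment, $n/N\to c\in(0,1)$, and $n\gamma\to\nu<\infty$. We prove that $n$ minus the support size converges to a Poisson variable with mean $\nu/\theta_0$, where $\theta_0$ solves two scalar equations. The probability that eAMP has a stable equilibrium therefore tends to $1-\exp(-\nu/\theta_0)$, and the probability that it converges tends to zero if $n\gamma\to0$.

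## I. Introduction

Given a matrix $A\in\mathbb R^{n\times N}$ with columns $a_1,\dots,a_N$, data $y\in\mathbb R^n$, and $\gamma>0$, the LASSO computes

$$x^*\in\arg\min_{x\in\mathbb R^N}\ \tfrac12\|y-Ax\|_2^2+\gamma\|x\|_1. \tag{1}$$

For generic $A$ the solution is unique and has at most $n$ nonzero coordinates [1]. We write

$$J:=n-\|x^*\|_0$$

and call the solution *saturated* when $J=0$.

AMP [2] approaches $x^*$ for i.i.d. Gaussian matrices when the dimension tends to infinity before the iteration number [3]. Building on the primal-dual view of AMP in [4], Ma et al. [5] proposed eAMP for problems of fixed dimension. Their main result asserts local stability around $x^*$ with probability one whenever $A$ has a continuous distribution. On the evidence of simulations, they suggested that convergence might be global. Their stability calculation takes place at an equilibrium with stepsize $n/J$, so it requires $J\ge1$. We ask what happens when $J=0$, and how likely that event is.

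Failures of AMP are known for matrices with nonzero mean or unfavorable singular values [4], [6]. In the statistical physics literature, a limiting value of $\|x^*\|_0/n$ below one is used as a stability criterion; see, e.g., [7]. That criterion is met in the Gaussian model for every fixed $\gamma>0$ [8], and Bellec [9] relates it to boundedness of the LASSO risk. Li and Wei [10] characterize the risk of the interpolator obtained as $\gamma\downarrow0$. These results describe the support size up to an error $o(n)$. Second-order Stein formulas [11] bound its variance. To decide whether eAMP has an equilibrium, however, one must distinguish $J=0$ from $J=1$, and we know of no earlier limit law at that resolution.

Our results, all for $N>n$, go beyond [5] as follows.

- At a saturated solution, eAMP with an admissible parameter fails to converge from any fixed initialization, for almost all data (Proposition 1).
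- Under Gaussian noise, we give an exact formula for the generating function of $J$, valid for every matrix in general position. It implies that saturation always has positive probability (Proposition 2). The probability-one statement of [5] thus needs the hypothesis $J\geq1$ for every continuous matrix ensemble.
- For i.i.d. Gaussian matrices and i.i.d. signals, $J$ is asymptotically Poisson when $\gamma$ is of order $1/n$ (Proposition 3). This gives the exact limiting probability of local stability (Corollary 1).

Two ingredients have earlier sources. Proposition 1 uses the discrete energy of a leapfrog scheme, and is related to the known cycling of unextrapolated primal-dual iterations on bilinear problems [12]. Proposition 2 uses the change of variables behind Steiner's formula. Zhou [13] used such a change of variables to find the joint density of the LASSO and its subgradient, and McCoy and Tropp [14] developed a Gaussian Steiner formula for cones.

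## II. The Algorithm and Its Equilibrium

Let $\eta(z;\theta)=\operatorname{sign}(z)(|z|-\theta)_+$, applied coordinatewise. The eAMP iteration is

$$
\begin{aligned}
s^{t+1}&=\Big(1-\frac e{\tau_t}\Big)s^t+\frac e{\tau_t}(Ax^t-y),\\
x^{t+1}&=\eta\big(x^t-\tau_tA^Ts^{t+1};\gamma\tau_t\big),\\
\tau_{t+1}&=1+\frac{\|x^{t+1}\|_0}{n}\,\tau_t .
\end{aligned}\tag{2}
$$

Throughout, $e$ denotes this parameter. With $L=\sigma_{\max}^2(A)$, we call $e$ *admissible* if it lies in the range obtained in [5]:

$$0<e\le\min\{1,\,4/(L+2)\}. \tag{3}$$

The choice $e=1$, admissible or not, is the original AMP with its threshold adapted to $\gamma$.

Let $K$ be the support of $x^*$, let $A_K$ consist of the corresponding columns, and set $H=A_K^TA_K$. An equilibrium of (2) must have $x=x^*$, $s=s^*:=Ax^*-y$, and $\tau=1+(|K|/n)\tau$. Hence an equilibrium exists if and only if $J\ge1$.

For $J\ge1$ and generic data, the calculation in [5, Sec. III-B] gives the eigenvalues of the Jacobian at the equilibrium. With $\alpha=1-eJ/n$, they are among $0$, $1-J/n$, $\alpha$, and the roots of

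$$z^2+(eh-1-\alpha)z+\alpha=0,\qquad h\text{ an eigenvalue of }H, \tag{4}$$

and all of these roots occur. For admissible $e$ they lie inside the unit circle, since $\alpha<1$ and $0<eh<2(1+\alpha)$. The equilibrium is then asymptotically stable.

## III. Nonconvergence Analysis

### A. Assumptions

We assume the following.

1. $N>n$ and $\gamma>0$.
2. The initialization $(x^0,s^0,\tau_0)$ does not depend on $(A,y)$, and $\tau_0\ge1$.
3. The parameter $e\in(0,1]$ is a Borel function of $\sigma_{\max}(A)$, possibly constant.

We say that $A$ is in *general position* if every $n$ of its columns are linearly independent and no $u\in\mathbb R^n$ satisfies $|a_i^Tu|=1$ for $n+1$ indices $i$. This holds for Lebesgue-almost every $A$.

For such $A$, let $\sigma_n(A)>0$ be the $n$th singular value, and define

$$P=\{u:\|A^Tu\|_\infty\le1\},\qquad D=\sqrt N/\sigma_n(A). \tag{5}$$

Every $u\in P$ satisfies $\|u\|_2\le D$, because $\sigma_n(A)\|u\|_2\le\|A^Tu\|_2\le\sqrt N$.

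By LASSO duality, $u_\gamma:=(y-Ax^*)/\gamma$ is the projection of $y/\gamma$ onto $P$. The optimality condition for (1) is $A^Tu_\gamma\in\partial\|x^*\|_1$. Thus $x^*$ is supported on the indices with $|a_i^Tu_\gamma|=1$. There are at most $n$ of these, and their columns are independent, so $x^*$ is unique. If $J=0$, it also follows that $A_K$ is invertible and that $|a_j^Ts^*|<\gamma$ for all $j\notin K$.

### B. Iterates around a Saturated Solution

**Proposition 1.** *Under Assumptions 1–3, the following holds for Lebesgue-almost every $(A,y)$. If $J=0$ and $e\max_i\|a_i\|_2^2<4$, then the sequence $x^t$ generated by (2) has no limit. If moreover $e<1$, then*

$$\limsup_{t\to\infty}\|x^t-x^*\|_\infty\ge\min_{i\in K}|x_i^*|. \tag{6}$$

The condition on the columns is automatic for admissible $e$, since $\|a_i\|_2^2\le L$. By a countable union, the conclusion holds simultaneously for all rational initializations. In particular, starting close to $x^*$ does not help.

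*Proof.* We may assume that $A$ is in general position. We first show that if either conclusion fails, some iterate satisfies an exact linear equation. We then show that this happens only on a null set.

*Step 1: any limit equals $x^*$.* Suppose that $x^t\to\bar x$. Each $s^{t+1}$ is a convex combination of $s^t$ and $Ax^t-y$, so $s^t$ is bounded. If $\sum_t1/\tau_t=\infty$, then $s^t\to A\bar x-y$. Otherwise the increments of $s^t$ are absolutely summable. In both cases $s^t$ has a limit $\bar s$.

The thresholding step gives

$$-A^Ts^{t+1}-(x^{t+1}-x^t)/\tau_t\in\gamma\,\partial\|x^{t+1}\|_1 .$$

Since $\tau_t\ge1$, we obtain $-A^T\bar s\in\gamma\,\partial\|\bar x\|_1$. The same inclusion forces $x_j^t=0$ for large $t$ whenever $|a_j^T\bar s|<\gamma$. By general position, this leaves at most $n$ nonzero coordinates. Hence $\tau_{t+1}\le\tau_t+1$ eventually, and $\sum_t1/\tau_t=\infty$. Therefore $\bar s=A\bar x-y$, and $\bar x$ satisfies the optimality condition for (1).

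*Step 2: reduction to a linear recursion.* Suppose that $J=0$ and that (6) fails. By Step 1, this includes the case in which $x^t$ converges. Then $x^t$ is bounded, and $x_K^t$ eventually has the sign vector $b=\operatorname{sign}(x_K^*)$. Consequently $\tau_{t+1}\ge\tau_t+1$ eventually, so $\tau_t\to\infty$.

Because $A_K^Ts^*=-\gamma b$, for large $t$ we have

$$x_K^{t+1}-x_K^t=-\tau_tA_K^T(s^{t+1}-s^*). \tag{7}$$

The left side is bounded and $A_K$ is invertible, so $s^t\to s^*$. For $j\notin K$, the strict inequality $|a_j^Ts^*|<\gamma$ now gives $|x_j^t-\tau_ta_j^Ts^{t+1}|<\gamma\tau_t$ for large $t$. Thus there is $T\geq1$ such that, for all $t\ge T$, we have $\operatorname{sign}(x^t)=\operatorname{sign}(x^*)$ and $\tau_t=\tau_{t-1}+1$.

Let $v$ be a unit eigenvector for the smallest eigenvalue $h$ of $H$. Since $0<h\le\|a_i\|_2^2$ for $i\in K$, the number $\kappa=eh$ lies in $(0,4)$. Put

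$$\xi_t=v^T(x_K^t-x_K^*),\qquad d_t=\xi_t-\xi_{t-1}.$$

Substituting the first line of (2) into (7) yields, for $t>T$,

$$d_{t+1}=\beta_td_t-\kappa\xi_t,\qquad \beta_t=\frac{\tau_t-e}{\tau_{t-1}}=1+\frac{1-e}{\tau_{t-1}}. \tag{8}$$

*Step 3: an energy that cannot decay.* Let $m_t=(1+\beta_t)/2$. This sequence is nonincreasing and tends to $1$. Define

$$E_t=m_td_t^2+\kappa\xi_t\xi_{t-1}\ \ge\ \Big(1-\frac\kappa4\Big)d_t^2+\frac\kappa4(\xi_t+\xi_{t-1})^2. \tag{9}$$

Equation (8) is equivalent to

$$m_t(d_{t+1}-d_t)+\kappa\xi_t=(m_t-1)(d_{t+1}+d_t).$$

Multiplying by $d_{t+1}+d_t=\xi_{t+1}-\xi_{t-1}$ gives

$$E_{t+1}-E_t=(m_t-1)(\xi_{t+1}-\xi_{t-1})^2-(m_t-m_{t+1})d_{t+1}^2. \tag{10}$$

By (9) and (10),

$$E_t\le\Big(1+\frac{m_t-m_{t+1}}{1-\kappa/4}\Big)E_{t+1}.$$

These factors have a finite product, because $\sum_t(m_t-m_{t+1})<\infty$. Therefore $\liminf_tE_t=0$ implies $E_{T+1}=0$, and then $\xi_T=0$ by (9).

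If $x^t$ converges, then $E_t\to0$ by Step 1.

If instead $e<1$ and (6) fails, we sum (10). Boundedness of $\xi_t$ gives

$$\sum_t(m_t-1)(\xi_{t+1}-\xi_{t-1})^2<\infty.$$

Here $m_t-1$ is of order $1/t$ and is not summable. Along some subsequence, both $\xi_{t+1}-\xi_{t-1}$ and $\xi_{t+2}-\xi_t$ therefore tend to zero. Along a further subsequence, $(\xi_{t-1},\xi_t,\xi_{t+1},\xi_{t+2})$ has a limit $(p,q,p,q)$. Passing to the limit in (8) gives $2p=(2-\kappa)q$ and $2q=(2-\kappa)p$. Since $|2-\kappa|<2$, we get $p=q=0$, and again $\liminf_tE_t=0$.

Thus, if either conclusion of the proposition fails, then for some $T$,

$$v^T(x_K^T-x_K^*)=0. \tag{11}$$

Here $x^T$ is the iterate at time $T$.

*Step 4: equation (11) is exceptional.* Fix $T$, the pair $(K,b)$, and the sign patterns of $x^1,\dots,x^T$. There are countably many such choices. Each choice fixes $\tau_1,\dots,\tau_T$ and makes every thresholding step affine. On the corresponding set of data,

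$$x_K^T=M(A,e)\,y+r(A,e),\qquad x_K^*=A_K^{-1}y-\gamma H^{-1}b,$$

where $M$ and $r$ are polynomial in $A$ and $e$.

For fixed $A$, equation (11) is affine in $y$. It defines a null set unless $v^TM=v^TA_K^{-1}$, and that equality implies

$$Q(A,e):=\det\big(I_n-M(A,e)A_K\big)=0.$$

The polynomial $Q$ equals $1$ whenever $A_K=0$.

Write $A=U\operatorname{diag}(\sigma_1,\dots,\sigma_n)W^T$, where $U$ is orthogonal and $W$ is $N\times n$ with orthonormal columns. In these coordinates, Lebesgue measure has a density with respect to the invariant measures of $U,W$ and Lebesgue measure for the singular values. Fix $\sigma_1$, which also fixes $e$. Then $Q$ is real analytic in $(U,W,\sigma_2,\dots,\sigma_n)$, with the last $n-1$ variables ranging over $\mathbb R$.

Because $N>n$, the manifold of matrices $W$ is connected. Each component of the parameter space therefore contains a point where $\sigma_2=\dots=\sigma_n=0$ and the first column of $W$ is a coordinate vector indexed outside $K$. At that point $A_K=0$, so $Q=1$. A real analytic function that is not identically zero on a connected manifold vanishes only on a null set. Fubini's theorem gives $Q(A,e)\ne0$ for almost every $A$. A second application, now in $y$, completes the proof. ∎

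### C. Probability of Saturation

We next fix $A$ and randomize the noise. We write $J_\gamma$ to show the dependence of $J$ on $\gamma$. We also let $u_0$ be the maximizer of $\langle u,y\rangle$ over $P$, which is unique for almost every $y$.

**Proposition 2.** *Let $N>n$ and let $A$ be in general position. Let $y=\mu+w$, where $\mu\in\mathbb R^n$ is fixed and $w\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$. For all $\gamma,\lambda>0$,*

$$\mathbb E\Big[\lambda^{J_\gamma}\exp\Big(\frac{(1-\lambda)\gamma\langle u_\gamma,w\rangle}{\sigma^2}-\frac{(1-\lambda)^2\gamma^2\|u_\gamma\|_2^2}{2\sigma^2}\Big)\Big]=1. \tag{12}$$

*For $\gamma>0$ and $0\le\lambda\le1$, with the convention $0^0=1$,*

$$\mathbb E\,\lambda^{J_\gamma}=\mathbb E\exp\Big(-\frac{(1-\lambda)\gamma\langle u_{\lambda\gamma},w\rangle}{\sigma^2}-\frac{(1-\lambda)^2\gamma^2\|u_{\lambda\gamma}\|_2^2}{2\sigma^2}\Big). \tag{13}$$

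*In particular,*

$$\mathbb P(J_\gamma=0)\ge\exp\Big(-\frac{\gamma D\sqrt n}{\sigma}-\frac{\gamma^2D^2}{2\sigma^2}\Big)>0. \tag{14}$$

*Proof.* Let $F$ be a face of $P$ of dimension $j$, allowing $F=P$. By general position, exactly $n-j$ constraints are tight on its relative interior. Their signed columns are independent and generate the normal cone $N_F$, which is orthogonal to the directions of $F$.

The projection of $y/\gamma$ onto $P$ is a given $u\in\operatorname{relint}F$ exactly when $y=\gamma u+p$ with $p\in N_F$. In that case $p=Ax^*$. The sets $\gamma\operatorname{relint}F+N_F$ therefore partition $\mathbb R^n$. On each of them, the map $(u,p)\mapsto\gamma u+p$ is a bijection with Jacobian $\gamma^j$. For almost every $y$, the vector $p$ lies in the relative interior of $N_F$, so $J_\gamma=j$.

Let $\Theta$ be the sum over faces of the product of $j$-dimensional volume on $\operatorname{relint}F$ and $(n-j)$-dimensional volume on $N_F$. This measure does not depend on $\gamma$. If $\varphi$ is the density of $w$, then $(u_\gamma,Ax^*)$ has $\Theta$-density

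$$\pi_\gamma(u,p)=\gamma^j\varphi(p+\gamma u-\mu).$$

The same formula with $\gamma=0$ is the density of $(u_0,y)$, because the normal cones of the vertices partition $\mathbb R^n$ up to a null set.

Now use the identity

$$\frac{\varphi(w+z)}{\varphi(w)}=\exp\Big(-\frac{\langle z,w\rangle}{\sigma^2}-\frac{\|z\|_2^2}{2\sigma^2}\Big).$$

Taking $z=-(1-\lambda)\gamma u_\gamma$ shows that the random variable in (12) is the likelihood ratio $\pi_{\lambda\gamma}/\pi_\gamma$. Its expectation is one. For (13), write

$$\mathbb E\,\lambda^{J_\gamma}=\int(\lambda\gamma)^j\varphi(p+\gamma u-\mu)\,d\Theta=\int\frac{\varphi(p+\gamma u-\mu)}{\varphi(p+\lambda\gamma u-\mu)}\,\pi_{\lambda\gamma}\,d\Theta,$$

and take $z=(1-\lambda)\gamma u_{\lambda\gamma}$.

Finally, set $\lambda=0$ in (13). Jensen's inequality, together with $\|u_0\|_2\le D$ and $\mathbb E\|w\|_2\le\sigma\sqrt n$, gives (14). ∎

Differentiating (12) at $\lambda=1$ recovers the degrees-of-freedom formula $\mathbb EJ=\mathbb E\langle y-Ax^*,w\rangle/\sigma^2$ of [15].

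Suppose now that $A$ has any density and that $y=Ax_0+w$, with $A$, $x_0$ and the Gaussian noise $w$ independent. Then $(A,y)$ has a density. Under Assumptions 1–3, Propositions 1 and 2 show that eAMP with admissible $e$ fails to converge with positive probability, for every $\gamma>0$.

### D. Random Matrices with i.i.d. Gaussian Entries

Let $n/N\to c\in(0,1)$, and let $A$ have i.i.d. $\mathcal N(0,1/n)$ entries. Let $y=Ax_0+\sigma g$, where $\sigma>0$, $g\sim\mathcal N(0,I_n)$, and the entries of $x_0$ are i.i.d. copies of a variable $X_0$ with $0<\mathbb EX_0^2<\infty$. We take $A$, $x_0$ and $g$ to be independent. Below, $Z\sim\mathcal N(0,1)$ is independent of $X_0$.

We use two published results. First, $\sigma_n(A)\to c^{-1/2}-1$ in probability [16], so

$$D^2/n\to(1-\sqrt c)^{-2}. \tag{15}$$

Second, [3, Theorem 1.5], applied conditionally on $x_0$ and $g$, gives the following. For fixed $\gamma,\sigma>0$ there are $\omega_\gamma,\theta_\gamma>0$ satisfying

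$$
\begin{aligned}
\omega^2&=\sigma^2+c^{-1}\,\mathbb E\big[(\eta(X_0+\omega Z;\theta)-X_0)^2\big],\\
\gamma&=\theta\big(1-c^{-1}\,\mathbb P(|X_0+\omega Z|>\theta)\big),
\end{aligned}\tag{16}
$$

such that, in probability,

$$\|x^*\|_1/n\to c^{-1}\,\mathbb E|\eta(X_0+\omega_\gamma Z;\theta_\gamma)|. \tag{17}$$

The case $\gamma=0$ of (16) is the system studied for minimum $\ell_1$ interpolation in [10]. We prove the properties of it that we need. For $\gamma\ge0$, define

$$V_\gamma(\sigma)=\max_{u\in P}\Big\{\langle u,Ax_0+\sigma g\rangle-\frac\gamma2\|u\|_2^2\Big\}.$$

The maximum is attained at $u_\gamma$. For $\gamma>0$ we have $\|x^*\|_1=\langle u_\gamma,Ax^*\rangle=V_\gamma-\gamma\|u_\gamma\|_2^2/2$, and hence

$$0\le V_0-V_\gamma\le\gamma D^2/2,\qquad 0\le V_0-\|x^*\|_1\le\gamma D^2. \tag{18}$$

**Lemma 1.** *For every $\sigma>0$, the system (16) with $\gamma=0$ has exactly one solution $(\omega_0,\theta_0)\in(0,\infty)^2$. Moreover, $V_0(\sigma)/n$ converges in probability to a differentiable function $\bar V(\sigma)$, and $\bar V'(\sigma)=\sigma/\theta_0$.*

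*Proof.* We begin with uniqueness. For $\omega>0$, let $\theta=\theta(\omega)$ be the unique solution of $\mathbb P(|X_0+\omega Z|>\theta)=c$. Let $\chi$ be the indicator of this event, let $S=\operatorname{sign}(X_0+\omega Z)$, and set

$$f_1=\mathbb E[ZS\chi]/c>0,\qquad f_2=\mathbb E[(Z^2-1)\chi]/c.$$

Integrating over $Z$ shows that the partial derivatives of $\mathbb P(|X_0+\omega Z|>\theta)$ in $\theta$ and $\omega$ are $-cf_1/\omega$ and $cf_2/\omega$. Thus $\theta'=f_2/f_1$.

Write $\eta=\eta(X_0+\omega Z;\theta(\omega))$. Its derivative in $\omega$ is $(Z-\theta'S)\chi$, and $\eta-X_0=\omega Z-\theta S$ when $\chi=1$. Define

$$\Psi(\omega)=\omega^2-\mathbb E(\eta-X_0)^2/c,\qquad \ell(\omega)=\mathbb E|\eta|/c.$$

Using $\mathbb E\chi=c$, we obtain

$$
\begin{aligned}
\ell'&=f_1-f_2/f_1,\\
\Psi'&=2\omega-2\big[\omega(f_2+1)-\omega\theta'f_1-\theta f_1+\theta\theta'\big]=2\theta\ell'.
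\end{aligned}\tag{19}
$$

Suppose that $\Psi(\omega)>0$, and put $a=\theta/\omega$. Keeping only the event $\chi=1$ in the definition of $\Psi$ gives

$$1>\mathbb E[(Z-aS)^2\chi]/c=f_2+1-2af_1+a^2.$$

Hence $f_2<2af_1-a^2\le f_1^2$, and (19) shows that $\Psi'>0$ wherever $\Psi>0$. The equation $\Psi(\omega)=\sigma^2$ therefore has at most one solution.

For existence, let $\gamma\downarrow0$ in (16), and define $z>0$ by $\mathbb P(|Z|>z)=c$. We have

$$\mathbb P(|\omega_\gamma Z|>\theta_\gamma)\le\mathbb P(|X_0+\omega_\gamma Z|>\theta_\gamma)<c,$$

so $\theta_\gamma>z\omega_\gamma\ge z\sigma$. The second line of (16) then shows that $\mathbb P(|X_0+\omega_\gamma Z|>\theta_\gamma)\to c$.

If $\omega_\gamma\to\infty$ along a sequence, then $\theta_\gamma/\omega_\gamma\to z$. Dividing the first line of (16) by $\omega_\gamma^2$ would give

$$1=\mathbb E\big[(|Z|-z)^2\ \big|\ |Z|>z\big]=1-z\,\mathbb E\big[|Z|-z\ \big|\ |Z|>z\big]<1.$$

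Thus $\omega_\gamma$ is bounded, and so is $\theta_\gamma$. Every limit point solves (16) with $\gamma=0$. By uniqueness, $(\omega_\gamma,\theta_\gamma)\to(\omega_0,\theta_0)$.

Combine (15), (17) and (18), letting $n\to\infty$ and then $\gamma\downarrow0$. This gives $V_0(\sigma)/n\to\bar V(\sigma):=\ell(\omega_0)$ in probability. Finally, the inverse function theorem applied to $\Psi(\omega_0)=\sigma^2$, together with (19), gives $\bar V'=2\sigma\ell'/\Psi'=\sigma/\theta_0$. ∎

**Proposition 3.** *In the Gaussian model above, let $\gamma=\gamma_n>0$ be deterministic and tend to zero.*

*(a) If $n\gamma\to\nu\in[0,\infty)$, then $J$ converges in distribution to a Poisson variable with mean $\nu/\theta_0$.*

*(b) If $n\gamma\to\infty$, then $J/(n\gamma)\to1/\theta_0$ in probability.*

*Proof.* Let $\gamma'=\gamma'_n$ be any positive deterministic sequence tending to zero. The function $V_{\gamma'}$ is convex in $\sigma$, and $\langle u_{\gamma'},g\rangle$ is a subgradient. For $0<\varepsilon<\sigma$,

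$$\frac{V_{\gamma'}(\sigma)-V_{\gamma'}(\sigma-\varepsilon)}{\varepsilon}\le\langle u_{\gamma'},g\rangle\le\frac{V_{\gamma'}(\sigma+\varepsilon)-V_{\gamma'}(\sigma)}{\varepsilon}.$$

Divide by $n$ and apply (15), (18) and Lemma 1. Letting $\varepsilon\downarrow0$, and writing $w=\sigma g$, we obtain

$$\frac{\langle u_{\gamma'},w\rangle}{n\sigma^2}\to\frac1{\theta_0},\qquad \frac{\gamma\|u_{\gamma'}\|_2^2}{n}\to0 \tag{20}$$

in probability. Identities (12) and (13) hold conditionally on $(A,x_0)$, and therefore also unconditionally.

For (a), fix $\lambda\in(0,1)$ and set $\Lambda=\nu/\theta_0$. By (20) with $\gamma'=\lambda\gamma$, the exponent in (13) converges in probability to $-(1-\lambda)\Lambda$. Fatou's lemma gives

$$\liminf_n\mathbb E\lambda^J\ge\exp(-(1-\lambda)\Lambda).$$

For the reverse inequality, fix $\varepsilon>0$. By (20) with $\gamma'=\gamma$, the exponent in (12) is at least $(1-\lambda)\Lambda-\varepsilon$ outside an event of probability $o(1)$. Since $0\le\lambda^J\le1$, identity (12) implies

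$$1\ge\exp\big((1-\lambda)\Lambda-\varepsilon\big)\big(\mathbb E\lambda^J-o(1)\big).$$

Therefore $\mathbb E\lambda^J\to\exp(-(1-\lambda)\Lambda)$ for every $\lambda\in(0,1)$. This is the generating function of the stated Poisson law.

For (b), fix $\lambda>0$. By Markov's inequality, the random variable in (12) is at most $\exp(\sqrt{n\gamma})$ with probability tending to one. Taking logarithms and using (20), we find that with probability tending to one,

$$\frac{J}{n\gamma}\log\lambda\le\frac{\lambda-1}{\theta_0}+o_{\mathbb P}(1).$$

Letting $\lambda$ approach one from above and from below gives matching upper and lower bounds. ∎

Gaussianity of $A$ entered only through (15) and (17). Proposition 3 therefore also holds for any continuous matrix ensemble that satisfies these two limits for all fixed $\gamma,\sigma>0$.

**Corollary 1.** *Consider the Gaussian model under Assumptions 1–3, with admissible $e$ and $\gamma=\gamma_n\to0$.*

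*(a) If $n\gamma\to\nu<\infty$, then*

$$\mathbb P\big(\text{(2) has an asymptotically stable equilibrium}\big)\to1-\exp(-\nu/\theta_0)$$

*and*

$$\limsup_{n\to\infty}\mathbb P\big(x^t\text{ converges as }t\to\infty\big)\le1-\exp(-\nu/\theta_0).$$

*The second bound also holds for $e=1$.*

*(b) If $n\gamma\to\infty$, then an asymptotically stable equilibrium exists with probability tending to one. Its Jacobian has spectral radius at least*

$$1-(1+o_{\mathbb P}(1))\,\frac{e\gamma}{2\theta_0}.$$

*Proof.* By Section II, a stable equilibrium exists almost surely on the event $J\ge1$, and no equilibrium exists on $J=0$. Part (a) follows from Propositions 1 and 3. For $e=1$, we also use that $\max_i\|a_i\|_2^2<4$ with probability tending to one.

In (b), Proposition 3 gives $1\le J<n$ with probability tending to one. The two roots of (4) have product $1-eJ/n$, so one of them has modulus at least $\sqrt{1-eJ/n}$. It remains to substitute $J/n=(1+o_{\mathbb P}(1))\gamma/\theta_0$. ∎

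## IV. A Worked Demonstration

The mechanism can be checked by hand. Take $n=1$, $N=2$, $A=(1,\ 1/2)$, $y=2$ and $\gamma=1$. The solution $x^*=(1,0)$ is unique and saturated, and $s^*=-1$. Since $L=5/4$, the value $e=1$ is admissible.

Start from $x^0=(1+\varepsilon,0)$, $s^0=-1$ and $\tau_0=2$, where $0<\varepsilon<1$. Then $\tau_t=t+2$, and (8) becomes $\xi_{t+1}=\xi_t-\xi_{t-1}$ with $\xi_0=\varepsilon$ and $\xi_1=0$. The first coordinate of $x^t-x^*$ repeats the values

$$\varepsilon,\ 0,\ -\varepsilon,\ -\varepsilon,\ 0,\ \varepsilon$$

forever. The second coordinate stays at zero, because its input to the thresholding function is at most $(\tau_t+\varepsilon)/2<\tau_t$ in modulus. Thus nonconvergent orbits exist arbitrarily close to $x^*$.

## V. Conclusion

For $N>n$, admissible $e$ and generic data, saturation is exactly the obstruction to the local stability result of [5]. When it occurs, eAMP has no equilibrium and its iterates have no limit. In the Gaussian model, the Poisson law shows that this obstruction appears at the scale $\gamma\asymp1/n$ and gives its limiting probability. Just above that scale, the local convergence factor is within order $\gamma$ of one.

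For fixed $\gamma>0$, saturation has vanishing probability in the Gaussian model [8], so our results are consistent with the simulations in [5]. We make no claim about global convergence on unsaturated instances.
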